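# MINIMIZING THE WEIGHTED SUM OF THE JOB COMPLETION TIMES IN A PERMUTATION FLOW SHOP UNDER A FIXED NUMBER OF SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract**

One job sequence has to be chosen for an $m$-machine permutation flow shop whose processing times, weights and release dates are those of one of $K$ scenarios. For fixed $m$, $K$ and $\varepsilon>0$, a polynomial algorithm is presented that produces a list of sequences with the following property. Every sequence is matched by one on the list, within a factor $1+\varepsilon$ in total weighted completion time, in all scenarios simultaneously. This yields polynomial approximation schemes for the worst-case cost, the expected cost and the quantiles of the cost. The case of one machine and two scenarios arises in van de Velde's Lagrangian relaxation of the two-machine flow shop. The best bound obtainable from that relaxation is shown to be NP-hard in the strong sense, and to have a polynomial approximation scheme. Unless P = NP, the worst-case problem has no fully polynomial scheme, even for one machine and two scenarios.

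**Keywords**

Flow shop scheduling, scenarios, approximation scheme, dominance, Lagrangian dual, computational complexity.

## 1. Introduction

A permutation flow shop with scenarios has the following data. There are $n$ jobs, $m$ machines and $K$ scenarios. In scenario $s$, job $j$ has a release date $r_{sj}\ge0$, a weight $w_{sj}\ge0$ and a processing time $p_{shj}>0$ on machine $h$, all integral. Each job visits machines $1,\dots,m$ in this order. Before the scenario is known, we choose one sequence $\sigma$, to be followed on every machine; $\sigma(j)$ denotes the position of job $j$. Every operation then starts as early as possible. The *cost* $z_s(\sigma)$ is the weighted sum of the job completion times in scenario $s$.

For one machine, one scenario and no release dates, Smith's ratio rule [14] gives an optimal sequence. The need for a sequence that serves two sets of data at once appears in van de Velde's work [15] on $F2\,||\sum C_j$, a problem that is NP-hard in the strong sense (Garey et al. [5]). He dualizes the constraints that link the two machines, but insists on a common sequence. The machines then play the part of two scenarios, with the multipliers as weights. He solves this subproblem when all multipliers are equal, and then perturbs them as far as he can certify that the sequence stays optimal. Della Croce et al. [3] refined this procedure. To our knowledge, the complexity of the bound given by the best multipliers has not been determined in the literature.

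Scenarios have since been studied in their own right; see Shabtay and Gilenson [13]. For one machine without release dates, Yang and Yu [17] proved that minimizing $\max_s z_s$ is NP-hard for $K=2$. Mastrolilli et al. [11] gave a 2-approximation for unit weights, and an exact polynomial algorithm when both $K$ and all data are bounded by constants. For unbounded $K$, they excluded every constant ratio unless NP has quasi-polynomial algorithms. Kasperski and Zieliński [9, 10] obtained ratio 2 for further criteria when only the weights or only the processing times vary. For the two-machine flow shop with fixed $K$, Kasperski et al. [8] gave an approximation scheme for the worst-case makespan. For weighted completion times and a single scenario, schemes are known for one machine with release dates (Afrati et al. [1]) and for job shops of fixed size (Fishkin et al. [4]).

Our main result is that, for fixed $m$ and $K$, the whole trade-off between $z_1,\dots,z_K$ can be approximated to any fixed accuracy in polynomial time. All three kinds of data may vary between the scenarios, and their magnitudes are unrestricted. We know of no earlier scheme for the worst-case cost even when $m=1$ and $K=2$.

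The difficulty is that the scenarios share no time scale: a job may be negligible in one and decisive in another. We overcome it by a counterpart of Smith's rule. Under that rule, each initial set of jobs is described, apart from ties, by one linear inequality $w_j\ge cp_j$. We prove that a bounded number of linear inequalities suffices in general, at a loss of a factor $1+\varepsilon$.

The paper is organized as follows. Section 2 settles the complexity of the Lagrangian dual and excludes a fully polynomial scheme. Section 3, which can be read independently, proves the counterpart of Smith's rule. Section 4 turns it into an algorithm, and section 5 contains some closing remarks.

## 2. The relaxation

Consider an instance of $F2\,||\sum C_j$ with processing times $a_j$ and $b_j$. For a given sequence, let $A_j$ and $B_j$ be the sums of the $a_i$ and of the $b_i$ over job $j$ and its predecessors. The bound of [15] and its best value are

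$$L(\lambda)=\min_\sigma\sum_{j}\bigl(\lambda_j(A_j+b_j)+(1-\lambda_j)B_j\bigr),\qquad L^*=\max_{\lambda\in[0,1]^n}L(\lambda).\tag{1}$$

Apart from a term independent of $\sigma$, the sum in (1) charges

$$\lambda_ja_i+(1-\lambda_j)b_i\tag{2}$$

for each pair in which $i$ precedes $j$.

**THEOREM 1**

Computing $L^*$ is NP-hard in the strong sense. So is computing $L(\lambda)$ for a given $\lambda\in\{0,1\}^n$.

The first assertion does not follow from the second, since the maximum might avoid the difficult multipliers. We therefore construct difficult multipliers that are also optimal.

### 2.1. A FORMULA ON A LINE

We reduce from planar monotone rectilinear 3-SAT, which is NP-complete (de Berg and Khosravi [2]). Each clause has at most three literals, all positive or all negative. The formula comes with a drawing without crossings. The variables are disjoint segments of a horizontal line, the positive clauses lie above it, the negative clauses lie below it, and vertical legs join each clause to its variables. By doubling single legs, we may assume that every clause has two or three.

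Taking the variables $x$ from left to right, list for each of them

$$l_x,\quad\text{the positive legs at }x,\quad u_x,\quad l'_x,\quad\text{the negative legs at }x,\quad u'_x,$$

with the legs in the order of the drawing. Number the resulting *points* $1,\dots,T$. They are partitioned into sets as follows.

- The *upper* sets are the sets $U_x=\{u_x,u'_x\}$ and the leg sets of the positive clauses.
- The *lower* sets are the sets $L_x=\{l_x,l'_x\}$ and the leg sets of the negative clauses.

Put $e_S=1$ for upper sets and $e_S=-1$ for lower sets. Two sets $S\neq S'$ on the same side do not cross: for points $y<z$ of $S'$, the set $S$ lies wholly inside or wholly outside $[y,z]$.

**LEMMA 1**

One can find in polynomial time integers $H(0)=0,H(1),\dots,H(T)$ and, for each set $S$, integers $\kappa_S\ge1$ and $\ell_S$, all bounded by a polynomial in $T$, such that

$$\kappa_St^2-\ell_St+e_SH(t)$$

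attains its minimum over $\{0,\dots,T\}$ exactly on $S$.

*Proof*

We use the familiar lifting of noncrossing chords to a convex surface. Let $\psi_{yz}(t)=(t-y)(z-t)$, and let $\psi^+_{yz}$ be its positive part. Define

$$g_S=2\psi^+_{yz}\ \text{ if }S=\{y<z\},\qquad g_S=\psi^+_{yz}+\psi^+_{yy'}+\psi^+_{y'z}\ \text{ if }S=\{y<y'<z\}.$$

In both cases, $g_S-\psi_{yz}$ vanishes on $S$ and is positive elsewhere. Let $h_e$ be the sum of the $g_S$ with $e_S=e$.

For a set $S$ on side $e$, form $Q_S$ by adding to $\psi_{yz}$ the function $\psi$ for every term $\psi^+$ of $h_e$ that belongs to another set and whose interval contains $S$. Since the sets do not cross, $h_e-Q_S$ vanishes on $S$ and is positive elsewhere. Moreover, $-Q_S=\kappa_St^2-\ell_St+\text{constant}$, with $\kappa_S\ge1$.

Let $H_0$ be the largest value of $h_1$ and $h_{-1}$ on $\{0,\dots,T\}$. For a point $t$ on side $e$, put $H(t)=e(h_e(t)-H_0)$. Then, for both values of $e$, we have $eH+H_0\ge h_e$ on $\{0,\dots,T\}$, with equality at the points of side $e$. Hence $e_SH+H_0-Q_S$ is nonnegative and vanishes exactly on $S$. □

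### 2.2. THE JOBS

Let $M\ge\max\{20,T\}$ be an even, polynomially bounded integer that bounds the absolute values of the integers in lemma 1, and let $N=M^{20}$. For the moment, processing times may be fractional or negative. We define the jobs together with multipliers $\lambda^*$.

For each set $S$ there is a type of *light* jobs. It has $n_S=1$ copy if $S$ comes from a clause, and $n_S=M^4$ copies otherwise. Its multiplier is 1, and its processing times are

$$b_S=-2e_SM^4/\kappa_S,\qquad a_S=2\ell_S/\kappa_S+2+e_S-b_S .$$

Thus $e_Sa_S\ge M^3$ and $|a_S|,|b_S|\le3M^4$. There are at most $M^5/2$ light jobs.

The other jobs form a *frame*. It depends on numbers $\theta(0)=0,\theta(1),\dots,\theta(T)$, of absolute value at most $M^{-5}$, which are chosen below. Put

$$\mu_t=1+\frac{H(t)-H(t-1)}{M^4},\qquad y_t=\frac{2t+\theta(t)-\theta(t-1)}{\mu_t}.$$

Then $1/2\le\mu_t\le2$ and $|y_t-2t|\le1/8$. The frame types are as follows, for $t=1,\dots,T$.

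| Type | Copies | $a$ | $b$ | $\lambda^*$ |
|---|---|---|---|---|
| $X_0$ | $N$ | $1$ | $63/64$ | 1 |
| $Y_t$ | $N\mu_t/2$ | $y_t-1/2$ | $y_t-1/4$ | 0 |
| $Y'_t$ | $N\mu_t/2$ | $y_t+1/2$ | $y_t+1/4$ | 0 |
| $X_t$ | $N$ | $2t+1$ | $2t+1$ | 1 |

Their *natural order* is $X_0,Y_1,Y'_1,X_1,\dots,Y_T,Y'_T,X_T$. Altogether there are $n\le4MN$ jobs.

### 2.3. SOLVING THE SUBPROBLEM

We first determine $L(\lambda^*)$. Some optimal sequence keeps the copies of each type together. Indeed, suppose that two runs of one type are separated by other jobs. Moving a copy across these jobs has opposite effects in the two directions, so one run can join the other at no loss.

In such a sequence the frame is in its natural order. Both processing times of a frame type exceed both processing times of any earlier type by at least $1/4$. By (2), sorting a disordered frame therefore saves at least $N^2/64$. The charges that involve light jobs vary by at most $12M^{10}N$ in total, which is less.

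Now consider the charges between the frame and one light job of type $S$, and drop the subscript $S$. Moving the job past $X_t$ adds $N(2t+1-a)$, and moving it past $Y_t$ and $Y'_t$ adds $N\mu_t(y_t-b)$. In units of $N$ and up to a constant, the place just before $X_t$ thus costs

$$G(t)=2t^2+(1-a-b)t-bH(t)/M^4+\theta(t).$$

The place just after $X_t$ costs $G(t)+2t+1-a$. The place between $Y_t$ and $Y'_t$ costs $\mu_t/4$ less than the mean of its two neighbouring places.

Let the *port* of $t$ be the place just after $X_t$ if $S$ is upper, and just before $X_t$ if $S$ is lower. By the choice of $a$ and $b$, its cost is, up to a constant,

$$\frac2\kappa\bigl(\kappa t^2-\ell t+eH(t)\bigr)+\theta(t).$$

By lemma 1, we may normalize so that this equals $\theta(t)$ for $t\in S$ and is at least $2/M-M^{-5}$ otherwise. The place on the other side of $X_t$ costs $e(a-2t-1)\ge4$ more than the port. A place between $Y_t$ and $Y'_t$ has one neighbour of each kind, and so costs at least 1.

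Hence every place other than the ports of the points of $S$ costs at least $1/M$. The charges among light jobs total less than $M^{14}$ in absolute value, whereas $N(1/M-M^{-5})>2M^{14}$. In our optimal sequence, each type $S$ therefore stands at the port of some $t_S\in S$. Call the sequences of this form *regular*. Their objective value is

$$\text{constant}+\sum_Sn_SN\theta(t_S)+\sum_{t_S<t_{S'}}n_Sn_{S'}a_S.\tag{3}$$

Let $\xi_x=1$ if $L_x$ uses $l'_x$, and let $\zeta_x=1$ if $U_x$ uses $u_x$; otherwise these variables are 0. We examine the pairs in the last sum of (3).

(a) For sets $L_x,U_x$ of different variables, the order is fixed.

(b) The type $U_x$ precedes $L_x$ exactly when $\xi_x\zeta_x=1$. Up to terms that depend on one position only, this pair contributes $M^8(a_{U_x}-a_{L_x})(1-\xi_x)(1-\zeta_x)$.

(c) Let a clause $C$ use a leg at $x$. Its order relative to each set of a variable is determined by $t_C$, with one exception. A positive clause precedes $L_x$ exactly when $\xi_x=1$, and a negative clause follows $U_x$ exactly when $\zeta_x=1$. Up to a function of $t_C$, the contribution is $M^4(a_C-a_{L_x})\xi_x$ or $M^4(a_{U_x}-a_C)\zeta_x$, respectively.

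(d) The pairs of clauses together contribute at most $M^6$ in absolute value.

Collect the terms that depend on one position as $\sum_S\omega(t_S)$. The function $\omega$ does not depend on $\theta$, and $|\omega|\le M^{15}$. We cancel these terms by choosing $\theta(t)=-\omega(t)/(n_SN)$ for $t\in S$.

The penalties displayed in (b) and (c) have coefficients of at least $2M^7$. They can all be made zero if and only if the formula is satisfiable. Given a satisfying assignment, take $(\xi_x,\zeta_x)=(0,1)$ for true $x$ and $(1,0)$ for false $x$, and let each clause use the leg of a true literal. Conversely, if all penalties vanish, declare $x$ true when $\xi_x=0$. Since $\zeta_x=0$ forces $\xi_x=1$, every clause is satisfied.

We conclude that, for a constant $c$ computable in polynomial time,

$$L(\lambda^*)\le c+M^6\ \text{ if the formula is satisfiable},\qquad L(\lambda^*)\ge c+2M^7-M^6\ \text{ otherwise}.\tag{4}$$

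### 2.4. OPTIMALITY OF THE MULTIPLIERS

Add $4M^4$ to all processing times. This makes them positive and changes only the constant $c$.

Take an optimal regular sequence, and obtain a second one by reversing the copies within each type. Let $\bar A_j$ and $\bar B_j$ be the averages over these two sequences. Up to an error of at most $M^{10}$, the quantity $\bar B_j-\bar A_j-b_j$ equals the sum of $b-a$ over the frame jobs that precede the middle of the run containing $j$. This sum is

- $-N/128$ for the jobs of $X_0$;
- $-N/64$ for all other jobs with $\lambda_j^*=1$;
- $-N/64+N\mu_t/16\ge N/64$ for the jobs of $Y_t$ and $Y'_t$.

Thus $\lambda_j^*$ always selects the larger of $\bar A_j+b_j$ and $\bar B_j$. For every $\lambda\in[0,1]^n$, it follows that

$$L(\lambda)\le\sum_j\bigl(\lambda_j(\bar A_j+b_j)+(1-\lambda_j)\bar B_j\bigr)\le L(\lambda^*).$$

Hence $L^*=L(\lambda^*)$.

Finally, round the processing times up to multiples of $n^{-2}$. This changes every $L(\lambda)$ by at most 1, so the gap in (4) survives for both $L^*$ and $L(\lambda^*)$. Multiplying by $n^2$ gives polynomially bounded positive integers, and theorem 1 is proved. □

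**COROLLARY 1**

Unless P = NP, minimizing $\max_sz_s$ has no fully polynomial approximation scheme, even for $m=1$, $K=2$ and zero release dates.

*Proof*

Take the instances just constructed. Let scenario 1 have times $a_j$ and weights $\lambda_j^*$, and let scenario 2 have times $b_j$ and weights $1-\lambda_j^*$. Then $L(\lambda^*)=\min(z_1+z_2)+\sum_j\lambda^*_jb_j$.

To compute this value, it suffices to decide, for polynomially many pairs of positive integers $(Z_1,Z_2)$, whether some sequence has $z_1\le Z_1$ and $z_2\le Z_2$. Multiply the weights in the two scenarios by $Z_2$ and $Z_1$, respectively. The question is then whether the worst-case cost can be at most $Z_1Z_2$. All costs are polynomially bounded integers, so a fully polynomial scheme would answer it exactly. □

## 3. Approximate dominance

The *data vector* of job $j$ consists of its index $j$ and all of its release dates, weights and processing times. It has $d=1+K(m+2)$ coordinates. A set of jobs is *$k$-simple* if membership is a Boolean function of the outcomes of at most $k$ linear inequalities in the data vector. An *initial set* of a sequence is the set of its first $t$ jobs, for some $t$.

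**THEOREM 2**

For all $m$, $K$ and rational $\varepsilon\in(0,1]$, there is a computable $k=k(m,K,\varepsilon)$ with the following property. For every instance and every sequence $\sigma$, there is a sequence $\sigma'$ whose initial sets are all $k$-simple and which satisfies $z_s(\sigma')\le(1+\varepsilon)z_s(\sigma)$ for all $s$.

We first confine each job to a range of positions. The ranges are chosen so that only a bounded number of different ones straddle any place in the sequence. We then put jobs with the same range and nearly proportional data in index order.

Fix $\sigma$. Discard the scenarios in which all weights vanish, and rescale the weights in the others so that $z_s(\sigma)=1$. Rescaling coordinates does not affect simplicity. Put

$$\delta=\frac{\varepsilon}{128m^2K},\qquad\gamma=\frac{\delta^4}2,\qquad q_{sj}=\sum_hp_{shj}.$$

In this section, *bounded* means bounded in terms of $m$, $K$ and $\varepsilon$, and *simple* means $k$-simple for a bounded $k$. All such bounds below are computable. A Boolean combination of a bounded number of simple sets is simple.

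### 3.1. BLOCKS AND PRICES

Consider the job in position $t$ of $\sigma$ under scenario $s$. Let $b_s(t)$ be its starting time on machine 1, and let $C_s(t)$ be its completion time on machine $m$. Let $\Lambda_s(t)$ be the sum of its completion times on all $m$ machines, with $\Lambda_s(0)=0$. Following the customary geometric rounding of time [1], let $\tau_s(t)$ be $\Lambda_s(t)$ rounded up to a power of $1+\delta$. Then

$$C_s(t)\le\Lambda_s(t)\le\tau_s(t)\le2mC_s(t),\qquad \Lambda_s(\sigma(j))-\Lambda_s(\sigma(j)-1)\ge q_{sj}.\tag{5}$$

The positions with a common value of $\tau_s$ form an interval. Split each such interval into its first position and the rest, and call the nonempty parts *$s$-blocks*. Over a part of the second kind, $\Lambda_s$ grows by at most $\delta\tau_s$, counted from the preceding position. This gives the following property.

**(B)** If an $s$-block has more than one position, then the $q_{sj}$ of its jobs sum to at most $\delta\tau_s$, and $C_s$ varies on it by at most $\delta\tau_s$.

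We next define a price $\pi_s(t)$ for inserting one unit of work at position $t$. It has to cover the weight of the later jobs even after they have been moved. How far a job may move depends in turn on the prices, so we use a fixed point.

Let $\varphi(x)=\min\{x^{-1/2},x^{-2}\}$ for $x>0$. This function is decreasing, is at least 1 on $(0,1]$, and has integral 3. Given numbers $f_j\ge0$, put

$$x_{sj}=\tau_s(\sigma(j))+\frac{\delta f_j}{w_{sj}},\qquad\Pi_s(x)=\sum_jw_{sj}\,\varphi(x/x_{sj}),\qquad\pi_s(t)=\Pi_s(\tau_s(t)),\tag{6}$$

where jobs with $w_{sj}=0$ are omitted.

**LEMMA 2**

The numbers $f_j$ can be chosen so that

$$f_j=\sum_s\bigl(w_{sj}\tau_s(\sigma(j))+q_{sj}\pi_s(\sigma(j))\bigr)\quad\text{for all }j\tag{7}$$

and $F=\sum_jf_j\le16mK$.

*Proof*

The right-hand side of (7) is a continuous function of $f$. Since $\Pi_s$ is decreasing, (5) gives $\sum_jw_{sj}\tau_s(\sigma(j))\le2m$ and

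$$\sum_jq_{sj}\pi_s(\sigma(j))\le\int_0^\infty\Pi_s(x)\,dx\le3(2m+\delta F).$$

The right-hand sides of (7) therefore sum to at most $8mK+3K\delta F$. As $3K\delta\le1/2$, the simplex $\{f\ge0:\sum_jf_j\le16mK\}$ is mapped into itself, and Brouwer's theorem applies. □

Fix these numbers. The functions $\tau_s$ and $\pi_s$ are positive and constant on $s$-blocks. The first is nondecreasing and the second is nonincreasing.

The *$s$-distance* between two positions is the number of boundaries of $s$-blocks between them. Let $R$ be the least integer with $(1+\delta)^{\lfloor R/2\rfloor}\ge\delta^{-4}$. At most two $s$-blocks share a value of $\tau_s$, and $\varphi(cx)\le c^{-1/2}\varphi(x)$ for $c\ge1$. Hence, if $t<t'$ have $s$-distance at least $R$,

$$\tau_s(t)\le\delta^2\tau_s(t'),\qquad\pi_s(t')\le\delta^2\pi_s(t).\tag{8}$$

### 3.2. THE RANGE OF A JOB

Job $j$ is *available* at position $t$ if $r_{sj}\le b_s(t)$ for all $s$. It is available at $\sigma(j)$, and once available it remains so. Put

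$$y_{sj}(t)=\max\{w_{sj}\tau_s(t),\ q_{sj}\pi_s(t)\}.$$

Let $y_j(t)=\max_sy_{sj}(t)$ if $j$ is available at $t$, and $y_j(t)=\infty$ otherwise. By monotonicity of the individual terms,

$$y_j(t)\le\max\{y_j(t'),y_j(t'')\}\qquad\text{for }t'\le t\le t''.\tag{9}$$

Let $g_j=\min_ty_j(t)$, so that $0<g_j\le y_j(\sigma(j))\le f_j$. The *window* of $j$ is

$$I_j=\{t:y_j(t)\le g_j/\delta\},$$

which is an interval by (9). Many different windows may contain the same position, and we have to trim them.

Scenario $s$ is *heavy* for $j$ at $t\in I_j$ if $y_{sj}(t)>\delta g_j$. A position $t\in I_j$ is *left-free* for $j$ if, for every $s$ that is heavy at $t$, the $s$-block of $t$ contains the first position of $I_j$. *Right-free* positions are defined in the same way with the last position of $I_j$. The first position of $I_j$ is left-free, and the last is right-free.

Let $\alpha_j$ be the last left-free position, let $\beta_j^\circ$ be the first right-free position, and put $\beta_j=\max\{\alpha_j,\beta_j^\circ\}$. The *range* of $j$ is $[\alpha_j,\beta_j]\subseteq I_j$.

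**LEMMA 3**

Every job $j$ has a position $u_j$ in its range such that, for each $s$, either $u_j$ and $\sigma(j)$ lie in the same $s$-block or $y_{sj}(u_j)\le\delta f_j$.

*Proof*

If $\sigma(j)\in I_j$, put $t=\sigma(j)$. Otherwise $g_j<\delta f_j$, and we let $t$ be a position with $y_j(t)=g_j$. Let $u_j$ be the position of the range nearest to $t$.

We claim that, if $s$ is heavy at $u_j$, then $t$ and $u_j$ lie in one $s$-block. This is trivial if $t=u_j$. It follows from the definitions if $t<\alpha_j$ or if $t>\beta_j=\beta_j^\circ$. There remains the case $t>u_j=\alpha_j>\beta_j^\circ$. The $s$-block of $\alpha_j$ then contains the first position of $I_j$, and hence $\beta_j^\circ$. So $s$ is heavy at $\beta_j^\circ$, and the block contains all of $I_j$. This proves the claim.

If $s$ is not heavy at $u_j$, then $y_{sj}(u_j)\le\delta g_j\le\delta f_j$. If it is heavy, the claim shows that either $u_j$ shares its $s$-block with $\sigma(j)$, or $y_{sj}(u_j)=y_{sj}(t)\le g_j<\delta f_j$. □

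### 3.3. THE RANGES ARE DETERMINED LOCALLY

Let $N(t)$ consist of $t$ and, for every $s$, the first and last positions of all $s$-blocks within $s$-distance $R$ of $t$. Let $N^*(t)$ be the set reached from $t$ by applying $N$ at most $2K$ times. Both sets have bounded size and do not depend on any particular job.

For a fixed $t$, availability is decided by $K$ linear inequalities, and a finite $y_j(t)$ is the maximum of $2K$ linear functions of the data vector. Comparisons among a bounded number of such values, or of constant multiples of them, therefore define simple sets.

**LEMMA 4**

For every position $t$, the three sets of jobs for which $t$ lies before, inside and after $I_j$ are simple. If $t\in I_j$, then $g_j=\min_{u\in N(t)}y_j(u)$.

*Proof*

If $j$ is not available at $t$, then $t$ lies before $I_j$. Suppose that it is available, and let $u$ minimize $y_j$.

Assume first that $u\ge t$, and let $u'$ be the last position of $N(t)$ with $u'\le u$. For each $s$ we have $\tau_s(u')\le\tau_s(u)$. Moreover, either $u'$ lies in the $s$-block of $u$, or it has $s$-distance at least $R$ from $t$. By (8),

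$$y_j(u')\le\max\{g_j,\ \delta^2y_j(t)\}.\tag{10}$$

If $u<t$, let $u'$ be the first position of $N(t)$ with $u'\ge u$. The job is available there, and (10) follows with the roles of $\tau$ and $\pi$ interchanged.

If $t\in I_j$, then $g_j\ge\delta y_j(t)$, and (10) gives $y_j(u')=g_j$. If $t\notin I_j$, then (10) gives $y_j(u')<\delta y_j(t)$, where $u'$ lies on the same side of $t$ as $I_j$. By (9), no position on the other side satisfies this inequality. Thus the values of $y_j$ on $N(t)$ decide which of the three cases occurs. □

**LEMMA 5**

For every position $t$, the sets $\{j:\alpha_j\le t\}$ and $\{j:\beta_j\le t\}$ are simple. If $\alpha_j\le t<\beta_j$, then $\alpha_j$ and $\beta_j$ belong to $N^*(t)$.

*Proof*

For a fixed position $u$, the jobs for which $u$ is left-free form a simple set. Indeed, lemma 4 decides whether $u\in I_j$ and provides $g_j$, and so identifies the heavy scenarios. The $s$-block of $u$ contains the first position of $I_j$ unless the position just before that block belongs to $I_j$. This too is decided by lemma 4.

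Now fix $j$. For each $s$ and each of the two terms in $y_{sj}$, let $J$ be the set of positions of $I_j$ at which the term exceeds $\delta g_j$ and which lie outside the first $s$-block meeting $I_j$. These $2K$ sets are intervals. Their union is the set of positions of $I_j$ that are not left-free.

On such an interval $J$, the term lies in $(\delta g_j,g_j/\delta]$. By (8), any two positions of $J$ have $s$-distance less than $R$. Within $I_j$, membership of $J$ depends only on the $s$-block. Hence a position of $I_j\setminus J$ adjacent to $J$ is the first or last position of an $s$-block, and belongs to $N(u)$ for every $u\in J$.

Start at $t\in I_j$ and move in either direction, jumping over one interval $J$ at a time. The nearest left-free position in that direction, if there is one, is reached in at most $2K$ jumps. It therefore lies in $N^*(t)$.

For $t\in I_j$, it follows that $\alpha_j\ge t$ exactly when $N^*(t)$ contains a left-free position $u\ge t$. It also follows that $\alpha_j\in N^*(t)$ whenever $\alpha_j\le t$. For $t\notin I_j$, lemma 4 decides whether $\alpha_j\ge t$. So $\{j:\alpha_j\ge t\}$ is simple for every $t$.

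The symmetric argument shows that $\{j:\beta_j^\circ\le t\}$ is simple, and that $\beta_j^\circ\in N^*(t)$ whenever $t\in I_j$ and $\beta_j^\circ\ge t$. Both assertions follow. □

### 3.4. THE NEW SEQUENCE

For each job with $\alpha_j<\beta_j$, round the numbers

$$w_{sj}\tau_s(\beta_j)/g_j\qquad\text{and}\qquad p_{shj}\pi_s(\alpha_j)/g_j$$

down to multiples of $\gamma$. Let $w'_{sj}\le w_{sj}$ and $p'_{shj}\le p_{shj}$ be the weights and times that give the rounded values in these expressions. A *class* consists of all such jobs with the same range and the same rounded values. Within a class, the vector $(w'_j,p'_j)$ equals $g_j$ times a common vector.

Each class is simple by lemmas 4 and 5. The numbers that we rounded are at most $1/\delta$. By lemma 5, for each $t$ only a bounded number of classes have a range $[\alpha,\beta]$ with $\alpha\le t<\beta$.

We now assign final positions $v_j$. If $\alpha_j=\beta_j$, put $v_j=u_j$. In a class, call $g_j$ the *mass* of $j$, and let $G$ be the total mass. The jobs of mass greater than $\gamma G$, of which there are fewer than $1/\gamma$, keep $v_j=u_j$. The other jobs are *small*, and are reassigned in index order: the small jobs with $v_j\le t$ form the longest initial segment, by index, whose mass does not exceed that of the small jobs with $u_j\le t$.

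Then $v_j$ lies in the range of $j$, and in each class

$$0\le\sum_{u_j\le t}g_j-\sum_{v_j\le t}g_j\le\gamma G\qquad\text{for all }t.\tag{11}$$

Let $\sigma'$ order the jobs by $v_j$, with ties broken by index.

The set $\{j:v_j\le t\}$ consists of $\{j:\beta_j\le t\}$ and parts of a bounded number of classes. Each part is cut from its class by a threshold on the index, with a bounded number of exceptions. A single job is specified by two inequalities on its index. Hence $\{j:v_j\le t\}$ is simple. Every initial set of $\sigma'$ is obtained from two such sets and one more threshold on the index, and so is simple too.

### 3.5. THE COST OF THE NEW SEQUENCE

Fix a scenario and suppress the subscript $s$. Call $j$ *displaced* if $u_j$ and $\sigma(j)$ lie in different blocks. For jobs that belong to a class, put

$$e_j=\frac{\gamma g_j}{\pi(\alpha_j)}+\gamma q_j,\qquad d_j=w_j-w'_j+\gamma w'_j.$$

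Put $e_j=d_j=0$ for the other jobs. Since ranges lie in windows and $2\gamma/\delta=\delta^3$,

$$e_j\pi(\alpha_j)\le\delta^3f_j,\qquad d_j\tau(\beta_j)\le\delta^3f_j,\qquad d_j\le w_j.\tag{12}$$

Define the nondecreasing functions

$$E(t)=\sum_{j\text{ displaced},\ u_j\le t}q_j+\sum_{\alpha_j\le t}e_j,\qquad D(t)=C(t)+2m\delta\tau(t)+mE(t).$$

**LEMMA 6**

Under $\sigma'$, job $j$ is completed by time $D(v_j)$.

*Proof*

For $t\le t'$, let $P_h^\sigma[t,t']$ be the total processing time on machine $h$ of the jobs with $\sigma(i)\in[t,t']$. Define $P_h^u$ and $P_h^v$ in the same way from the positions $u_i$ and $v_i$.

Consider a job that is not displaced and is counted in $P_h^u[t,t']$ but not in $P_h^\sigma[t,t']$. It comes from the block of $t$ or of $t'$, and that block has more than one position. By (B), such jobs contribute at most $2\delta\tau(t')$.

In passing from $u$ to $v$, only classes with $\alpha\le t'$ matter. By (11), the rounded work of such a class in $[t,t']$ grows by at most a fraction $\gamma$ of its total rounded work. Furthermore, $p_{hi}-p'_{hi}\le\gamma g_i/\pi(\alpha_i)$. Altogether,

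$$P_h^v[t,t']\le P_h^\sigma[t,t']+2\delta\tau(t')+E(t').\tag{13}$$

The completion time of $j$ under $\sigma'$ is the length of a critical path. That is, there are jobs $j_0,j_1,\dots,j_m=j$, in this order and not necessarily distinct, such that it equals $r_{j_0}$ plus the sum over $h$ of the work on machine $h$ from $j_{h-1}$ through $j_h$. Put $t_h=v_{j_h}$. Job $j_0$ is available at $t_0$, so the length is at most

$$b(t_0)+\sum_hP_h^v[t_{h-1},t_h].$$

Feasibility of the schedule for $\sigma$ gives $b(t_0)+\sum_hP_h^\sigma[t_{h-1},t_h]\le C(t_m)$. The lemma follows from (13). □

Apply (11) to the rounded weights of each class and sum by parts. Together with lemma 6, this gives

$$z(\sigma')\le\sum_jw_jD(v_j)\le\sum_jw_jD(u_j)+\sum_jd_jD(\beta_j).\tag{14}$$

To bound the terms involving $E$, we show that, for all $t$,

$$\sum_{u_j\ge t}w_j\le\pi(t),\qquad\sum_{\beta_j\ge t}d_j\le\pi(t).\tag{15}$$

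We compare each summand with the corresponding term of (6), and may assume $w_j>0$. Lemma 3 gives $\tau(u_j)\le x_j$. Hence $\varphi(\tau(t)/x_j)\ge1$ for $t\le u_j$, which proves the first inequality.

For the second, let $t\le\beta_j$ and put $\xi=w_j\tau(\beta_j)/(\delta f_j)$. Then $\tau(t)/x_j\le\xi\le\delta^{-2}$, so it suffices to show that $d_j\le w_j\varphi(\xi)$. If $\xi\le1$, this follows from $d_j\le w_j$. If $\xi>1$, then (12) gives $d_j\le\delta^2w_j/\xi\le w_j/\xi^2=w_j\varphi(\xi)$.

Interchange the order of summation and use (15). Each of $\sum_jw_jE(u_j)$ and $\sum_jd_jE(\beta_j)$ is then at most

$$\sum_{i\text{ displaced}}q_i\pi(u_i)+\sum_ie_i\pi(\alpha_i)\le2\delta F,$$

by lemma 3 and (12).

For the remaining terms of (14), lemma 3, (B), (5) and (12) give

$$w_jC(u_j)\le w_jC(\sigma(j))+\delta f_j,\qquad w_j\tau(u_j)\le f_j,$$

$$d_j\bigl(C(\beta_j)+2m\delta\tau(\beta_j)\bigr)\le2\delta^3f_j\le\delta f_j.$$

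Adding these estimates and using lemma 2, we obtain

$$z(\sigma')\le z(\sigma)+(6m+2)\delta F\le1+128m^2K\delta=1+\varepsilon.$$

The scenario was arbitrary, so theorem 2 is proved. □

## 4. The algorithm

The blocks and prices depend on the unknown sequence $\sigma$, but the algorithm does not need them. It uses only the fact that there are few simple sets. Its output is an approximate Pareto set in the sense of Papadimitriou and Yannakakis [12].

**THEOREM 3**

For fixed $m$, $K$ and $\varepsilon>0$, one can compute in polynomial time a list of sequences such that, for every sequence $\sigma$, some $\sigma''$ on the list satisfies $z_s(\sigma'')\le(1+\varepsilon)z_s(\sigma)$ for all $s$.

*Proof*

We may assume that $\varepsilon$ is rational and at most 1. Put $\eta=\varepsilon/4$, and let $k=k(m,K,\eta)$ be as in theorem 2.

Halfspaces cut $O(n^d)$ different subsets from $n$ points in $\mathbb R^d$. These subsets can be listed in polynomial time by adding the points one at a time and testing each extension by linear programming. A $k$-simple set is specified by $k$ of them and a Boolean function. Hence all $k$-simple sets can be listed in polynomial time.

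The *state* of a partial sequence consists of its $mK$ machine completion times and its $K$ costs. Appending a job changes the state through maxima, sums and multiplications by nonnegative data. Consequently, if one state is at most $c\ge1$ times another in every coordinate, this remains true after the same job is appended to both.

We treat the $k$-simple sets $S$ in order of size, starting from the empty sequence. For each $j\in S$ such that $S\setminus\{j\}$ is $k$-simple, we append $j$ to every sequence stored for $S\setminus\{j\}$. We then trim in the usual manner (see Woeginger [16]). Put $\rho=1+\eta/n$. Call two states equivalent if, in each coordinate, both are zero or both lie in one interval $[\rho^i,\rho^{i+1})$. We store one sequence for each equivalence class that occurs. The states have fixed dimension and integral coordinates of polynomial length, so the number of classes is polynomial.

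Given $\sigma$, take $\sigma'$ from theorem 2. By induction on $t$, a sequence is stored for the $t$th initial set of $\sigma'$ whose state is at most $\rho^t$ times that of the first $t$ jobs of $\sigma'$. The list for the set of all jobs therefore contains a $\sigma''$ with

$$z_s(\sigma'')\le\rho^n(1+\eta)z_s(\sigma)\le(1+\varepsilon)z_s(\sigma)\qquad\text{for all }s.\qquad\square$$

**COROLLARY 2**

Let $m$ and $K$ be fixed. Let $\Phi\ge0$ be a nondecreasing function of $K$ variables that is computable in polynomial time and satisfies $\Phi(cz)\le c\Phi(z)$ for $c\ge1$. Then minimizing $\Phi(z_1(\sigma),\dots,z_K(\sigma))$ over all sequences has a polynomial approximation scheme.

It suffices to take the best sequence on the list. The corollary covers the maximum, the expectation, every quantile, the conditional value at risk and every ordered weighted average of the costs. It also applies to the Lagrangian dual.

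**COROLLARY 3**

For fixed $\varepsilon>0$, one can compute in polynomial time multipliers $\lambda\in[0,1]^n$ and a number $z$ with $L^*/(1+\varepsilon)\le z\le L(\lambda)$.

*Proof*

Choose a rational $\eta>0$ with $(1+\eta)^2\le1+\varepsilon$. For rational $\lambda$, corollary 2 with $m=1$ and $K=2$ approximates the minimum in (1) within a factor $1+\eta$. We use this for approximate separation, as in Jansen [7].

For a target $y$, run the ellipsoid method [6] on the polytope of all $\lambda\in[0,1]^n$ for which the sum in (1) is at least $y$ for every sequence. At a query point in the cube, compute an approximate minimizer. If its value is less than $y$, it supplies a violated inequality. Otherwise $L(\lambda)\ge y/(1+\eta)$, and we stop with success.

A run without success ends in polynomial time and proves the polytope empty. So every target $y\le L^*$ succeeds. Try all powers of $1+\eta$ from 1 up to $n\sum_j(a_j+b_j)$, which bounds $L^*$. For the largest successful target, return its $\lambda$ and $z=y/(1+\eta)$. □

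## 5. Conclusions

Unless P = NP, no polynomial procedure for adjusting the multipliers can always deliver the value of van de Velde's Lagrangian dual, although that value can be approached to any fixed accuracy. Behind this lies a more general fact. In a permutation flow shop with fixed numbers of machines and scenarios, a polynomial number of initial sets suffices to approximate every sequence in all scenarios at once.

The degree of our polynomial is very large, so the algorithm classifies the problem but is not meant for computation. Corollary 1 excludes a polynomial dependence on $1/\varepsilon$ for the worst-case criterion, unless P = NP. We do not know whether the degree can be made independent of $\varepsilon$. Our proof also does not cover schedules in which the machines follow different sequences.
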